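\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\f}{\bm{f}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bz}{\bm{\zeta}}

\title{Learning the Synthetic Data Costs Only an Additive $1/T$: Near-Optimal Rates for Compressed Federated Sharpness Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedSynSAM combines compressed federated learning with Sharpness Aware Minimization (SAM) guided by synthetic data. Its convergence theorem gives a squared gradient norm of order $T^{-1/2}$ after $T$ rounds, and the synthetic data affect only higher-order terms. We keep its clients and change its server so that the synthetic data determine the leading term. Suppose that, among $e^P$ candidate datasets, an unknown one has a loss that differs from the $L$-smooth global loss by a $\delta$-smooth function. We obtain the rate $\sqrt{\delta F^*V/T}+\mathcal{O}(P/T)$, where $F^*$ is the initial gap and $V$ is the variance of one round. Thus not knowing the right dataset costs only an additive term. The choice $\delta=L$ is always available and gives the old rate. For finite datasets stored with finite precision, $\delta=0$ is also available, and the rate is $\mathcal{O}(1/T)$ with a constant that grows with the size of the data. If clients have memory, the result extends to Top-$k$ compression and improves to $\tilde{\mathcal{O}}(1/T^2)$ for $\delta=0$ and exact local gradients. For memoryless clients with one local step and moderate compression, we prove a lower bound that matches up to a logarithmic factor in $P$. All bounds count communication rounds; the server's computation is polynomial in the number of candidates.
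\end{abstract}

\section{Introduction}
\noindent Communication is often the scarce resource in federated learning (FL). Local updates \cite{fedavg} and compression \cite{qsgd} reduce its cost, but with heterogeneous data the compression error persists even at a stationary point. Gu, Jin, Zhang and Dai \cite{gu} observed that compression also leads to sharper minima. They proposed FedSynSAM, in which the server distills a synthetic dataset from the global trajectory and the clients use it to choose the ascent direction of SAM \cite{sam}.

Their main result, Theorems 1 and 2 of \cite{gu}, bounds the average squared gradient norm by $\mathcal{O}(T^{-1/2})$. The synthetic data enter through $\gamma=2\sigma_g^2+4L^2\rho^2(1-\cos\theta)$, where $\theta$ is the angle between the estimated and the true perturbation. The proof takes $\rho=T^{-1/2}$, so even a perfect synthetic dataset changes the bound by only $\mathcal{O}(T^{-3/2})$.

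In this work, we ask how much synthetic data can improve the rate when they must be learned from the same noisy, compressed updates that drive training. We measure the size of the search space by $P$, the logarithm of the number of candidate datasets, and the quality of the best candidate by its curvature mismatch $\delta$. Our contributions are as follows.
\begin{itemize}
\item We propose FedSynDuel, a server rule for the unchanged, memoryless clients of \cite{gu}. With $S$ sampled clients and compression parameter $q$, its rate is
\begin{equation}\label{rate}
\mathcal{R}(V,\tau)=\sqrt{\frac{\delta F^*V}{T}}+\frac{\delta F^*\tau}{T}+\frac{PV}{T}+\frac{PLF^*\tau^2}{T^2},
\end{equation}
where $\tau=8(1+q/S)$, plus a bias that is $\mathcal{O}(1/T)$ for the step size and radius of \cite{gu} (Theorem \ref{thm1}). For finite datasets stored with finite precision, this gives $\mathcal{O}(1/T)$ with no hypothesis on how well they can be distilled (Corollary \ref{cor}).
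\item With client memory, the same server handles biased compressors, which the analysis of \cite{gu} leaves open. Heterogeneity and compression then drop out of $V$ (Theorem \ref{thm2}).
\item For memoryless clients with one local step and $q=\mathcal{O}(S)$, all four terms of \eqref{rate} are necessary, up to a logarithmic factor in $P$, whenever \eqref{rate} is below the rate obtained without synthetic data (Theorem \ref{thm3}).
\end{itemize}

Table \ref{tab} compares the exponents. The gain comes from the fact, also used by FedSynSAM, that the server can evaluate the loss on data of its own making. For a target squared gradient norm $\varepsilon$, it appears once $LF^*/\varepsilon$ exceeds $P$.

\begin{table}[h]
\centering
\caption{Dependence on $T$ of $\E\|\nabla F\|^2$ under partial participation. Our rows show the case $\delta=\kappa=0$ of Definition \ref{def:dist}.}\label{tab}
\begin{tabular}{llcc}
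\toprule
Method & Clients & Noisy gradients & Exact local gradients\\
\midrule
FedSynSAM \cite{gu} & memoryless & $T^{-1/2}$ & $T^{-1/2}$\\
FedVSSAM \cite{vssam} & memoryless, no compression & $T^{-1/2}$ & $T^{-1/2}$\\
FedGLOMO \cite{glomo} & two trajectories, two uploads & -- & $T^{-2/3}$\\
SCALLION, SCAFCOM \cite{scallion} & memory & $T^{-1/2}$ & $T^{-1}$\\
DASHA-PP \cite{dasha} & memory, two points per sample & $T^{-2/3}$ & $T^{-1}$\\
\midrule
Theorem \ref{thm1} & memoryless & $PT^{-1}$ & $PT^{-1}$\\
Theorem \ref{thm2} & memory & $PT^{-1}$ & $PT^{-2}\log^2T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\noindent\textbf{Communication overhead.} FedPAQ \cite{fedpaq} has the rate $T^{-1/2}$ with unbiased compression. Control variates remove the effect of heterogeneity \cite{scallion}, and variance reduction gives $T^{-2/3}$ if clients evaluate each sample at two models \cite{glomo,dasha}. For black-box objectives, the exponents $1/2$, $2/3$ and $1$ are optimal for the corresponding oracles \cite{carmon,arjevani}. Our protocol with memory uses the repeated compression of a residual from \cite{neolithic}. Our lower bound builds on the random masking of \cite{arjevani} and on the one-dimensional construction of \cite{chewi}, which hides a short ascent in a long slope.

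\noindent\textbf{Synthetic and auxiliary data.} Trajectory matching was introduced in \cite{mtt} and used in FL in \cite{dynafed,gu}. The closest theoretical work is that of Chayti and Karimireddy \cite{aux}; see also \cite{twolosses}. Given one \emph{known} auxiliary loss with Hessian mismatch $\delta$, they replace $L$ by $\delta$ in the rate of stochastic gradient descent. That is essentially the case $P=1$ of \eqref{rate}, and we use their idea of correcting the auxiliary gradient by an averaged residual. Dorn \cite{dorn} calibrates gradient predictors under an exact mixture assumption. Maintaining synthetic data by multiplicative weights comes from private data release \cite{pmw,ullman}. Our pairwise comparisons are in the spirit of robust estimation by tests \cite{devroye,baraud}, and our update has the product form of \cite{prod}.

\noindent\textbf{SAM-based FL algorithms.} FedSAM \cite{fedsam}, FedLESAM \cite{lesam}, and the recent FedNSAM \cite{nsam} and FedVSSAM \cite{vssam} differ in how they choose the perturbation. All have rates of order $T^{-1/2}$ with a vanishing radius. At a fixed radius, SAM has an unavoidable error of order $L^2\rho^2$ \cite{siyun}, and this term appears in our bounds too.

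\section{Preliminaries}
\subsection{Communication-Efficient Federated Learning}
\noindent Client $i\in[N]$ holds a dataset $\mathcal{D}_i$ of $m_i$ points. For a dataset $\mathcal{D}$, let $F(\w,\mathcal{D})$ be the average over $\mathcal{D}$ of a differentiable per-sample loss $l(\w,\cdot)$, which the server knows. We set $F_i=F(\cdot,\mathcal{D}_i)$ and $F=\frac1N\sum_iF_i$. Training starts at $\w^0$, and $F^*>0$ is an upper bound on $F(\w^0)-\inf F$. In each round the server broadcasts a model to a fresh, uniformly random set of $S$ clients. We write $\chi=(N-S)/(N-1)$, with $\chi=0$ if $S=N$. The symbol $\lesssim$ hides absolute constants only, and $\bm 0/\|\bm 0\|=\bm 0$.

\subsection{Sharpness Aware Minimization at the Clients}
\noindent A client that receives $\w$ sets $\w_{i,0}=\w$ and performs
\begin{equation}\label{local}
\w_{i,k+1}=\w_{i,k}-\eta_l\nabla F(\w_{i,k}+\bm\epsilon_{i,k},\xi_{i,k}),\qquad \|\bm\epsilon_{i,k}\|\le\rho,\qquad 0\le k<K,
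\end{equation}
where $\xi_{i,k}$ is a minibatch. It uploads $Q(\Delta_i)$, where $\Delta_i=\w_{i,K}-\w$ and $Q$ is a compressor. In FedSynSAM, $\bm\epsilon_{i,k}$ points along a mixture of the local gradient, with weight $\beta$, and the gradient on a synthetic dataset supplied by the server. Our upper bounds hold for every $\beta$ and every such dataset.

\section{Proposed Algorithm: FedSynDuel}
\subsection{Rethinking the Role of Synthetic Data}
\noindent If a synthetic dataset predicts how $\nabla F$ changes, the server can travel far between two rounds. We quantify this as follows. Let $\Theta$ be a finite family of candidate datasets, possibly weighted, with losses $G_\theta$ and a prior $\pi$. For example, $\Theta$ may consist of all sets of twenty images per class at a fixed precision. Let $\bm E_\theta=\nabla F-\nabla G_\theta$.

\begin{Definition}\label{def:dist}
Let $P\ge1$ and $\delta,\kappa\ge0$. The problem is $(P,\delta,\kappa)$-distillable if some distribution $\mu$ on $\Theta$ satisfies $\mathrm{KL}(\mu\|\pi)\le P$ and
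\begin{equation}\label{dist}
\E_{\theta\sim\mu}\|\bm E_\theta(\w)-\bm E_\theta(\w')\|\le\delta\|\w-\w'\|+\sqrt\kappa\qquad\text{for all }\w,\w'.
\end{equation}
\end{Definition}

The server does not know $\mu$. With a uniform prior and $|\Theta|\le e^P$, one good candidate suffices. If $F-G_\theta$ is $\delta$-smooth, we may take $\kappa=0$. If $\|\bm E_\theta\|^2\le\kappa/4$ everywhere, which is a uniform version of the matching error in \cite[Remark 1]{gu}, we may take $\delta=0$. The \emph{trivial family}, whose only loss is $G=0$, makes every $L$-smooth problem $(1,L,0)$-distillable.

\subsection{Estimation of the Global Gradient}
\noindent A \emph{probe} of length $m$ at $\w$ broadcasts $\w$ for $m$ rounds and returns an estimate $\g$ of $\nabla F(\w)$. We use two kinds.

\textbf{Memoryless probe.} The clients act as in \eqref{local}. The estimate $\g$ is the average of the $mS$ vectors $-Q(\Delta_i)/(\eta_lK)$.

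\textbf{Probe with memory.} Let $m'=\lfloor m/2\rfloor$. In the first $m'$ rounds, sampled clients run \eqref{local} and upload nothing. Client $i$ then sets its residual to the average of its vectors $-\Delta_i/(\eta_lK)$, or to zero if it was never sampled. In each of the next $m'$ rounds, a sampled client uploads its compressed residual and subtracts that upload from the residual. The estimate $\g$ is the sum of all uploads divided by $N$.

\begin{Definition}\label{def:probe}
A probe has type $(V,\tau,\omega)$, with $\tau\ge1$, if for all $\w$ and all $\tau\le m\le T$ we can write $\g=\nabla F(\w)+\bz+\bb$, where, conditionally on the past,
\[
\E\bz=\bm0,\qquad \E\|\bz\|^2\le 4V/m,\qquad (\E\|\bb\|^2)^{1/2}\le\omega+\sqrt{\tau/m}\,\|\nabla F(\w)\|.
\]
\end{Definition}

\subsection{Overall Algorithm of FedSynDuel}
\noindent For a probe of type $(V,\tau,\omega)$, set
\begin{equation}\label{params}
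\begin{gathered}
\lambda=\sqrt{\mathcal{R}(V,\tau)},\qquad m=\lceil400^2\tau\rceil,\qquad n=\lfloor T/(8m)\rfloor,\qquad s^2=4V/m,\\
r=F^*/(\lambda n),\qquad D=4Lr+s^2/\lambda,\qquad W=1+\lfloor s^2/\lambda^2\rfloor,\qquad H=\lceil Lr/\lambda\rceil.
\end{gathered}
\end{equation}
We have not optimized the constants. The parameters $P$ and $\delta$ enter only through the target gradient norm $\lambda$. If $n=0$, the server returns $\w^0$. Otherwise it uses Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{One run of FedSynDuel (server side)}\label{alg}
\begin{algorithmic}[1]
\State $\x=\y_0=\w^0$, \ $\g_0=\mathrm{Probe}(\y_0,m)$, \ $p_1=\pi$
\For{$j=1$ to $n$}
\State $\ell_j=\min\{W,\lceil j/2\rceil\}$, \ $\bm c_{j,\theta}=\frac1{\ell_j}\sum_{i=j-\ell_j}^{j-1}(\g_i-\nabla G_\theta(\y_i))$
\State Let $\Pi_j$ be the projection onto the ball of radius $D$ around $\g_{j-1}$
\State Define $\f_{j,\theta}(\w)=\Pi_j(\nabla G_\theta(\w)+\bm c_{j,\theta})$ and $\bm v_j(\w)=\sum_\theta p_j(\theta)\f_{j,\theta}(\w)$
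\State Repeat $H$ times: $\x\leftarrow\x-(r/H)\,\bm v_j(\x)/\|\bm v_j(\x)\|$
\State Draw $\y_j$ uniformly from the starting points of these $H$ steps
\State $\g_j=\mathrm{Probe}(\y_j,m)$
\State With $\f_\theta=\f_{j,\theta}(\y_j)$, set $A_j(\theta,\theta')=\Big\langle\frac{\f_\theta-\f_{\theta'}}{\|\f_\theta-\f_{\theta'}\|},\ \Pi_j\g_j-\frac{\f_\theta+\f_{\theta'}}2\Big\rangle$
\State $p_{j+1}(\theta)=p_j(\theta)\big(1+\frac1{4D}\sum_{\theta'}p_j(\theta')A_j(\theta,\theta')\big)$
\EndFor
\State \Return a uniformly random one of $\y_1,\dots,\y_n$
\end{algorithmic}
\end{algorithm}

The score $A_j(\theta,\theta')$ is positive when $\theta$ predicts the projected observation better than $\theta'$. It is antisymmetric and bounded by $2D$ in absolute value, so $p_{j+1}$ is a probability vector with the same support as $\pi$. It is also affine in the projected observation. The noise therefore averages out over the run, and no single probe has to be accurate. The projection limits the damage that a wrong candidate can do.

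The server performs two runs, with outputs $\hat\w_1$ and $\hat\w_2$. At each $\hat\w_k$ it makes two probes of length $nm$ and lets $\Gamma_k$ be the sum of their norms. It returns the point $\hat\w$ with the smaller $\Gamma_k$. This takes $2(n+1)m+4nm\le T$ rounds. Validation of this kind goes back to \cite{ghadimi}, and querying a random point of the path follows \cite{o2nc}.

\section{Convergence Analysis}
\noindent We use the following assumptions. All proofs are in the Appendix.

\begin{Assumption}\label{a1}
(Smoothness). Every $F_i$ has an $L$-Lipschitz gradient.
\end{Assumption}
\begin{Assumption}\label{a2}
(Heterogeneity). For all $\w$, $\frac1N\sum_i\|\nabla F_i(\w)-\nabla F(\w)\|^2\le\sigma_g^2$.
\end{Assumption}
\begin{Assumption}\label{a3}
(Stochastic gradients). Minibatches are independent. For each fixed $\w$, the minibatch gradient of client $i$ has mean $\nabla F_i(\w)$ and variance at most $\sigma^2$. If $\bm\epsilon_{i,k}$ depends on the descent minibatch $\xi_{i,k}$, the minibatch losses are also $L$-smooth.
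\end{Assumption}
\begin{Assumption}\label{a4}
(Compression). Each call of $Q$ uses fresh randomness, $\E Q(\x)=\x$, and $\E\|Q(\x)-\x\|^2\le q\|\x\|^2$.
\end{Assumption}

Assumptions \ref{a1}, \ref{a2} and \ref{a4} correspond to those of \cite{gu}. In place of Assumption \ref{a3}, that paper bounds the mean squared error of the \emph{normalized} gradient by $\sigma_l^2$, and its proofs use $L^2\rho^2\sigma_l^2$ in the role of $\sigma^2$. Some control of the magnitude is necessary. To see this, take $F_i(w)=Lw^2/2$ and multiply each gradient by an independent factor equal to $p$ with probability $1-p$ and to $(1-p+p^2)/p$ otherwise. This estimate is unbiased and has $\sigma_l=0$. For any fixed $T$, all iterates of FedSynSAM tend to $w^0$ in probability as $p\to0$.

Our first statement bounds the error of the learned synthetic gradient.

\begin{Lemma}\label{lem:dev}
(Bounded deviation of the synthetic gradient). Let $F$ be $L$-smooth, let the problem be $(P,\delta,\kappa)$-distillable, and let the probe have type $(V,\tau,\omega)$. If $n\ge1$, then for an absolute constant $C$, Algorithm \ref{alg} satisfies
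\[
\frac1n\sum_{j=1}^n\E\|\bm v_j(\y_j)-\nabla F(\y_j)\|\le\frac1{4n}\sum_{j=1}^n\E\|\nabla F(\y_j)\|+C(\lambda+\sqrt\kappa+\omega).
\]
\end{Lemma}

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a4} hold, let the problem be $(P,\delta,\kappa)$-distillable, and let $\phi:=\eta_lKL\le T^{-1/2}$. For any $1\le S\le N$, put
\[
V=\frac{(q+\chi)\sigma_g^2}{S}+\frac{(1+q)\sigma^2}{KS},\qquad\tau=8\Big(1+\frac qS\Big).
\]
Then FedSynDuel with memoryless probes satisfies
\[
\E\|\nabla F(\hat\w)\|^2\lesssim\sqrt{\frac{\delta F^*V}{T}}+\frac{\delta F^*\tau}{T}+\frac{PV}{T}+\frac{PLF^*\tau^2}{T^2}+\kappa+L^2\rho^2+\phi^2\Big(\sigma_g^2+\frac{\sigma^2}K\Big).
\]
\end{theorem}

\begin{theorem}\label{thm2}
Keep the hypotheses of Theorem \ref{thm1}, but replace the two conditions on $Q(\x)$ in Assumption \ref{a4} by $\E\|Q(\x)-\x\|^2\le(1-\alpha)\|\x\|^2$, where $0<\alpha\le1$. Then FedSynDuel, using probes with memory, satisfies
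\[
\E\|\nabla F(\hat\w)\|^2\lesssim\mathcal{R}\Big(\frac{\sigma^2}{KS},\frac{16N\ln(8T)}{\alpha S}\Big)+\kappa+L^2\rho^2+\Big(\phi^2+\frac1{T^2}\Big)\Big(\sigma_g^2+\frac{\sigma^2}K\Big).
\]
\end{theorem}

Theorem \ref{thm2} covers Top-$k$, with $\alpha$ the fraction of coordinates kept. It also covers unbiased compressors after division by $1+q$, with $\alpha=1/(1+q)$.

\begin{Remark}
With the choices $\eta_l=1/(\sqrt TKL)$ and $\rho=T^{-1/2}$ of \cite{gu}, the last two terms in Theorem \ref{thm1} are $\mathcal{O}(1/T)$. For the trivial family the leading term is $\sqrt{LF^*V/T}$. When $\sigma=0$, this is at most $LF^*/\sqrt{TKS}+(q+\chi)\sqrt K\sigma_g^2/\sqrt{TS}$, which has the form of the leading terms in \cite{gu}. A richer family replaces $L$ by $\delta$, and $P$ does not enter the $T^{-1/2}$ term.
\end{Remark}

The exponent improves even if no small dataset is assumed to match the real one.

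\begin{Corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a4} hold. Suppose that each data point is stored in $B\ge1$ bits and that the server knows $m_1,\dots,m_N$. Let $M=\sum_im_i$, $\eta_l=1/(\sqrt TKL)$ and $\rho=T^{-1/2}$.
\begin{enumerate}
\item[(a)] For a family that does not depend on the data, the problem is $(BM,0,0)$-distillable. Memoryless clients achieve
\[
\E\|\nabla F(\hat\w)\|^2\lesssim\frac{BMV+L^2+\sigma_g^2+\sigma^2/K}{T}+\frac{BMLF^*\tau^2}{T^2}.
\]
With memory, $\sigma=0$ and the smaller choice $\phi=\rho=1/T$, the rate is $\mathcal{O}(T^{-2}\log^2T)$.
\item[(b)] If the loss of each training point is $L$-smooth, then for every $k\ge1$ the problem is $(Bk,L/\sqrt k,0)$-distillable by the family of all $k$-point datasets. For $V>0$, memoryless clients achieve, uniformly in $M$,
\[
\E\|\nabla F(\hat\w)\|^2\lesssim B^{1/5}(LF^*)^{2/5}(V/T)^{3/5}+\mathcal{O}(1/T).
\]
\end{enumerate}
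\end{Corollary}

We next show that no server can do much better. Consider memoryless clients with exact gradients and $K=1$, whose perturbation is determined by the broadcast, as when $\rho=0$, or when $\beta=0$ and the whole synthetic dataset is used. The server may be randomized and may see the individual uploads. It knows the loss, the family, the compressor and all parameters.

\begin{theorem}\label{thm3}
There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $0\le\delta\le L$, $U=LF^*/\varepsilon\ge C$ and $P\ge C\ln(TU)$. Suppose that a server of the above kind achieves $\E\|\nabla F(\hat\w)\|^2\le\varepsilon$ in $T$ rounds on every $(P,\delta,0)$-distillable problem, of any dimension, that satisfies Assumptions \ref{a1}--\ref{a4}. Then
\begin{equation}\label{lower}
T\ge c\left[\Big(1+\frac{q\sigma_g^2}{S\varepsilon}\Big)\Big(\frac{\delta F^*}{\varepsilon}+\tilde P\Big)+\sqrt{\tilde PU}\right],\qquad\tilde P=\min\Big\{\frac P{\ln(TU)},U\Big\}.
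\end{equation}
\end{theorem}

\begin{Remark}
Let $\sigma=\kappa=0$ and $q=\mathcal{O}(S)$, and suppose that $S=N$ or $q\ge1$. Then $V$ has order $q\sigma_g^2/S$ and $\tau=\mathcal{O}(1)$. For small $\rho$ and $\eta_l$, Theorem \ref{thm1} attains \eqref{lower} with $\min\{P,U\}$ in place of $\tilde P$; when $P>U$, use the trivial family. We do not claim a matching lower bound for $K>1$, for $\kappa>0$, or for clients with memory.
\end{Remark}

\section{Conclusion}
\noindent Synthetic data learned from compressed updates can change the leading term of the convergence rate, and the cost of learning them is additive and essentially unavoidable. Our guarantee concerns the model returned by a new server rule. Like the theorem of \cite{gu}, it is about stationarity and makes no claim about flatness or generalization. The server keeps one weight per candidate, which is impractical for large families, and we report no experiments. Whether gradient-based distillation can attain the same rate remains open.

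\appendices
\section{Convergence Analysis}
\subsection{Technical Preliminaries}
\noindent\textbf{Additional notations.} For a random vector $\bm X$, let $|\bm X|_2=(\E\|\bm X\|^2)^{1/2}$. In this subsection we fix the broadcast point $\w$ and condition on the past. Let $I$ be an independent uniform client index, and put
\[
a=\|\nabla F(\w)\|,\qquad\bm d_i=-\Delta_i/(\eta_lK),\qquad\omega_0=2\phi(\sigma_g+\sigma/\sqrt K)+2L\rho .
\]

\begin{Lemma}\label{lem:local}
Under Assumptions \ref{a1}--\ref{a3} and $\phi\le1/2$, we have $\bm d_i=\nabla F_i(\w)+\bm n_i+\bm e_i$. The $\bm n_i$ are independent and centered, $|\bm n_i|_2\le\sigma/\sqrt K$, and
\[
|\bm e_I|_2\le2\phi a+\omega_0,\qquad|\bm d_I|_2\le2a+\sigma_g+\sigma/\sqrt K+\omega_0 .
\]
\end{Lemma}
\begin{proof}
The $k$th descent gradient in \eqref{local} is the sum of $\nabla F_i(\w_{i,k})$, a martingale difference $\z_k$ with $|\z_k|_2\le\sigma$, and a vector of norm at most $L\rho$. Indeed, if the minibatch is independent of the perturbation, take $\z_k$ to be its gradient error at the perturbed point and use the smoothness of $F_i$. Otherwise take its gradient error at $\w_{i,k}$ and use the smoothness of the minibatch loss.

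Let $\bm n_i=\frac1K\sum_k\z_k$, and let $X=\max_{k\le K}|\w_{i,k}-\w|_2$, which is finite by induction on $k$. Summing the updates gives
\[
LX\le\phi\big(\|\nabla F_i(\w)\|+\sigma/\sqrt K+LX+L\rho\big).
\]
Hence $|\bm e_i|_2\le LX+L\rho\le2\phi(\|\nabla F_i(\w)\|+\sigma/\sqrt K)+2L\rho$. Both claims follow from $|\nabla F_I(\w)|_2\le a+\sigma_g$ and Minkowski's inequality.
\end{proof}

\begin{Lemma}\label{lem:p1}
Under the hypotheses of Theorem \ref{thm1}, the memoryless probe has type $(V,\tau,2\omega_0)$.
\end{Lemma}
\begin{proof}
Let $\tau\le m\le T$. Then $\phi\le m^{-1/2}\le1/2$. The error of one round has four parts. The parts due to client sampling, to the $\bm n_i$ and to compression are centered. Their $|\cdot|_2$ norms are at most $\sqrt{\chi/S}\,\sigma_g$, $\sigma/\sqrt{KS}$ and $\sqrt{q/S}\,|\bm d_I|_2$. By Lemma \ref{lem:local} and Cauchy--Schwarz, these bounds sum to at most $2\sqrt V+\sqrt{q/S}(2a+\omega_0)$. The fourth part is the average of the sampled $\bm e_i$, whose norm is at most $2\phi a+\omega_0$.

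Averaging over $m$ rounds divides the bound on the centered part by $\sqrt m$. Split that part into two scalar multiples of itself, with norms at most $2\sqrt{V/m}$ and $\sqrt{q/(Sm)}(2a+\omega_0)$. Call the first $\bz$, and put all the remaining error into $\bb$. Since $m\ge q/S$,
\[
|\bb|_2\le2\omega_0+2\big(\sqrt{q/S}+1\big)a/\sqrt m\le2\omega_0+\sqrt{\tau/m}\,a.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:p2}
Under the hypotheses of Theorem \ref{thm2}, the probe with memory has type
\[
\Big(\frac{\sigma^2}{KS},\ \frac{16N\ln(8T)}{\alpha S},\ 2\omega_0+\frac{2(\sigma_g+\sigma/\sqrt K)}T\Big).
\]
\end{Lemma}
\begin{proof}
Let $\tau$ be the second entry and let $\tau\le m\le T$. Then $\tau\ge25$ and $m'\ge m/4$. Put $p=S/N$, so that $(1-\alpha p)^{m'/2}\le1/T$. The number $k_i$ of rounds in the first half in which client $i$ is sampled is binomial with parameters $m'$ and $p$.

Let $\bar{\bm n}_i$ be the average of the client's vectors $\bm n_i$, with $\bar{\bm n}_i=\bm0$ if $k_i=0$. Set $\bz=\frac1N\sum_i\bar{\bm n}_i$. Conditioning on the sampled sets shows that $\bz$ is centered and that
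\[
\E\|\bz\|^2\le\frac{\sigma^2}{KN}\,\E\frac2{k_1+1}\le\frac{2\sigma^2}{KNp(m'+1)}\le\frac{4\sigma^2}{KSm}.
\]
The remaining error $\bb$ has three parts. The gradients of the clients with $k_i=0$ contribute at most $(1-p)^{m'/2}(a+\sigma_g)\le(a+\sigma_g)/T$ in $|\cdot|_2$. The vectors $\bm e_i$ contribute at most $2\phi a+\omega_0$. Each round of the second half multiplies the mean square of a residual by at most $1-\alpha p$. The final residuals therefore contribute at most $(2a+\sigma_g+\sigma/\sqrt K+\omega_0)/T$. In the sum of these three bounds, the coefficient of $a$ is $2\phi+3/T\le5/\sqrt T\le\sqrt{\tau/m}$, and the rest is at most the third entry of the type.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dev}}
\noindent Write $\g_j=\nabla F(\y_j)+\bz_j+\bb_j$ as in Definition \ref{def:probe}, and put
\[
a_j=\|\nabla F(\y_j)\|,\qquad\bar a=\frac1n\sum_{j=1}^n\E a_j,\qquad\nu_j=\|\bb_j\|+\|\bz_j\|^2/D .
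\]
All iterates lie within distance $nr$ of $\w^0$, so all expectations below are finite. Smoothness gives $a_0\le\sqrt{2LF^*}$. By \eqref{params},
\begin{equation}\label{noise}
\E\|\bz_j\|^2\le s^2\le\lambda D,\qquad\sum_{j=0}^n\E\|\bb_j\|\le2n\omega+\frac{a_0+n\bar a}{400}.
\end{equation}
Since $n\ge T/(16m)$, we have $1/n\lesssim\tau/T$ and $s^2/n\lesssim V/T$. The definition of $\lambda$ then gives
\begin{equation}\label{small}
\frac{PLF^*}{n^2}+\frac{Ps^2}n+\frac{\delta F^*}n\lesssim\lambda^2,\qquad\frac{\delta F^*s^2}n\lesssim\lambda^4 .
\end{equation}
Each pass through the loop moves $\x$ by at most $r$, so $\|\y_j-\y_i\|\le2r(j-i)$ for $i<j$.

\emph{Step 1: the projection.} Both $\g_j$ and $\nabla F(\y_j)$ are within distance $2Lr+\|\bz_j+\bb_j\|+\|\bz_{j-1}+\bb_{j-1}\|$ of $\g_{j-1}$. Using $2Lr\le D/2$ and $(x-D/4)_+\le x^2/D$, we obtain
\begin{equation}\label{proj}
\max\big\{\|\Pi_j\g_j-\g_j\|,\ \|\Pi_j\nabla F(\y_j)-\nabla F(\y_j)\|\big\}\le\nu_j+\nu_{j-1}.
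\end{equation}
Let $e_{j,\theta}=\|\f_{j,\theta}(\y_j)-\nabla F(\y_j)\|$ and $t_{j,\theta}=\|\bm c_{j,\theta}-\bm E_\theta(\y_j)\|$. Projections are nonexpansive, so
\begin{equation}\label{et}
e_{j,\theta}\le t_{j,\theta}+\nu_j+\nu_{j-1}.
\end{equation}

\emph{Step 2: the good candidates.} We have
\[
\bm c_{j,\theta}-\bm E_\theta(\y_j)=\frac1{\ell_j}\sum_{i=j-\ell_j}^{j-1}\big(\bm E_\theta(\y_i)-\bm E_\theta(\y_j)+\bz_i+\bb_i\big).
\]
The distribution $\mu$ is fixed and \eqref{dist} holds for all pairs of points. Hence, on every trajectory, the $\bm E_\theta$ terms contribute at most $2\delta rW+\sqrt\kappa$ on average over $\mu$. The $\bz_i$ are martingale differences, so they contribute at most $s/\sqrt{\ell_j}\le\lambda+s\sqrt{2/j}$ in expectation. An index $i$ belongs to window $j$ only if $i<j\le\min\{i+W,2i+1\}$. There are at most $\min\{W,i+1\}$ such windows, each of length at least $\frac12\min\{W,i+1\}$. Thus the total weight of $\bb_i$ is at most $2$, and
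\begin{equation}\label{track}
\sum_{j=1}^n\E\,\E_{\theta\sim\mu}t_{j,\theta}\le n(2\delta rW+\sqrt\kappa+\lambda)+3s\sqrt n+2\sum_{j=0}^n\E\|\bb_j\| .
\end{equation}

\emph{Step 3: one comparison.} Fix $j,\theta,\theta'$. Let $d=\|\f_\theta-\f_{\theta'}\|\le2D$ and $\bm u=(\f_\theta-\f_{\theta'})/d$. Then $A:=A_j(\theta,\theta')=d/2+X$, where $X=\langle\bm u,\Pi_j\g_j-\f_\theta\rangle$ and $|X|\le2D$. By \eqref{proj},
\[
X=\langle\bm u,\bz_j\rangle+Y,\qquad|Y|\le e_{j,\theta}+\|\bb_j\|+\nu_j+\nu_{j-1}.
\]
If $|Y|\le\|\bz_j\|$, then $X^2\le4\|\bz_j\|^2$. Otherwise $X^2\le2D\cdot2|Y|$. Therefore $A^2\le d^2/2+2X^2\le Dd+8\|\bz_j\|^2+8D|Y|$. Using $d\ge e_{j,\theta'}-e_{j,\theta}$, we get
\begin{equation}\label{duel}
\begin{aligned}
A-\frac{A^2}{4D}&\ge\frac d4+\langle\bm u,\bz_j\rangle-3|Y|-\frac{2\|\bz_j\|^2}D\\
&\ge\frac{e_{j,\theta'}-13e_{j,\theta}}4+\langle\bm u,\bz_j\rangle-6(\nu_j+\nu_{j-1}).
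\end{aligned}
\end{equation}

\emph{Step 4: the weights.} Let $\bar e_j=\sum_{\theta'}p_j(\theta')e_{j,\theta'}$. By convexity, $\|\bm v_j(\y_j)-\nabla F(\y_j)\|\le\bar e_j$. For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2$. Together with Jensen's inequality, this gives, for $\theta$ in the support of $\pi$,
\[
4D\ln\frac{p_{j+1}(\theta)}{p_j(\theta)}\ge\sum_{\theta'}p_j(\theta')\Big(A_j(\theta,\theta')-\frac{A_j(\theta,\theta')^2}{4D}\Big).
\]
Insert \eqref{duel} and \eqref{et}. Both $p_j$ and $\bm u$ are determined before probe $j$, so the terms $\langle\bm u,\bz_j\rangle$ vanish in expectation. Hence
\[
\E\bar e_j\le16D\,\E\ln\frac{p_{j+1}(\theta)}{p_j(\theta)}+13\,\E t_{j,\theta}+37\,\E(\nu_j+\nu_{j-1}).
\]
Sum over $j$ and average over $\theta\sim\mu$. The logarithms telescope to $\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu\|p_{n+1})\le P$. By \eqref{track} and the first part of \eqref{noise},
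\[
\frac1n\sum_{j=1}^n\E\bar e_j\le\frac{16DP}n+13\Big(2\delta rW+\sqrt\kappa+\lambda+\frac{3s}{\sqrt n}\Big)+148\lambda+\frac{100}n\sum_{j=0}^n\E\|\bb_j\| .
\]
By \eqref{noise}, the last term is at most $200\omega+a_0/(4n)+\bar a/4$. Finally, \eqref{small} gives $s/\sqrt n\lesssim\lambda$, $a_0/n\lesssim\lambda$, and
\[
\frac{DP}n=\frac{4PLF^*}{\lambda n^2}+\frac{Ps^2}{\lambda n}\lesssim\lambda,\qquad\delta rW\le\frac{\delta F^*}{\lambda n}\Big(1+\frac{s^2}{\lambda^2}\Big)\lesssim\lambda .
\]
This proves the lemma.\hfill$\Box$

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}
\noindent By Lemmas \ref{lem:p1} and \ref{lem:p2}, it suffices to show that a probe of type $(V,\tau,\omega)$ gives
\begin{equation}\label{goal}
\E\|\nabla F(\hat\w)\|^2\lesssim\bar\lambda^2,\qquad\bar\lambda=\lambda+\sqrt\kappa+\omega .
\end{equation}
If $n=0$, then $T\lesssim\tau$ and $\|\nabla F(\w^0)\|^2\le2LF^*\lesssim\lambda^2$. Assume now that $n\ge1$.

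\emph{Step 1: one run.} For any vectors $\g$ and $\bm v$, we have $\langle\g,\bm v/\|\bm v\|\rangle\ge\|\g\|-2\|\g-\bm v\|$; compare \cite{cutkosky}. A step of length $h=r/H$ from $\x$ to $\x'$ therefore satisfies
\[
F(\x')\le F(\x)-h\|\nabla F(\x)\|+2h\|\bm v_j(\x)-\nabla F(\x)\|+Lh^2/2 .
\]
Sum over all $nH$ steps, divide by $nr$, and take expectations. Since $\y_j$ is uniform on the starting points of pass $j$, Lemma \ref{lem:dev} yields
\[
\bar a\le\frac{F^*}{nr}+\frac{Lh}2+\frac{\bar a}2+2C\bar\lambda .
\]
Here $F^*/(nr)=\lambda$ and $Lh\le\lambda$, so $\bar a\lesssim\bar\lambda$.

Put $\hat a_k=\|\nabla F(\hat\w_k)\|$. We have shown that $\E\hat a_k\lesssim\bar\lambda$. By \eqref{small}, we also have $\hat a_k\le a_0+Lnr=a_0+LF^*/\lambda\lesssim n^2\lambda$ on every trajectory. Hence
\begin{equation}\label{crude}
\E\hat a_k^2\lesssim n^2\bar\lambda^2 .
\end{equation}

\emph{Step 2: validation.} Let $\vartheta=s/\sqrt n+\omega\lesssim\bar\lambda$. Given the past, a probe of length $nm$ at $\hat\w_k$ has root mean square error at most $\vartheta+\hat a_k/\sqrt n$. Thus $\E\Gamma_k\lesssim\bar\lambda$. We may validate each run as soon as it ends. The bound on $\E\Gamma_2$ then also holds conditionally on $\Gamma_1$, so
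\[
\E\min\{\Gamma_1,\Gamma_2\}^2\le\E\,\Gamma_1\Gamma_2\lesssim\bar\lambda^2 .
\]
If $\Gamma_k<\hat a_k/2$, both probes at $\hat\w_k$ have error greater than $\hat a_k/2$. By Markov's inequality applied to each in turn, the conditional probability of this event is at most
\[
\Big(\min\Big\{1,\frac{8\vartheta^2}{\hat a_k^2}\Big\}+\frac8n\Big)^2\le\frac{16\vartheta^2}{\hat a_k^2}+\frac{128}{n^2}.
\]
The selected point satisfies
\[
\|\nabla F(\hat\w)\|^2\le4\min\{\Gamma_1,\Gamma_2\}^2+\sum_{k=1}^2\hat a_k^2\,\mathbf 1\{\Gamma_k<\hat a_k/2\}.
\]
Taking expectations and using \eqref{crude} proves \eqref{goal}.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}
\noindent (a) Let $\Theta$ consist of all tuples $(\mathcal{D}_1',\dots,\mathcal{D}_N')$ of sizes $m_1,\dots,m_N$, with $G_\theta=\frac1N\sum_iF(\cdot,\mathcal{D}_i')$ and a uniform prior. Then $|\Theta|\le2^{BM}$, and one candidate has $G_\theta=F$. Apply Theorems \ref{thm1} and \ref{thm2}.

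(b) Take the uniform prior on the at most $2^{Bk}$ ordered $k$-point datasets. Every $\mu$ then has $\mathrm{KL}(\mu\|\pi)\le Bk$. Let $\mu$ draw $k$ points independently, each by choosing a uniform client and then a uniform point of that client. For fixed $\w,\w'$, the vector $\nabla G_\theta(\w)-\nabla G_\theta(\w')$ is an average of $k$ independent vectors. Each has mean $\nabla F(\w)-\nabla F(\w')$ and norm at most $L\|\w-\w'\|$. This gives \eqref{dist} with $\delta=L/\sqrt k$ and $\kappa=0$. Apply Theorem \ref{thm1} with $k=\lceil(LF^*T/(B^2V))^{2/5}\rceil$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm3}}
\noindent The notation of this subsection is independent of Algorithm \ref{alg}. The hard function is a periodic slope interrupted by $n$ hidden walls. Each wall has a key that can be read only at that wall, and a point with small gradient must use a constant fraction of the keys.

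\emph{Step 1: the functions.} Fix integers $n,J\ge1$, and let $d=4n(T+1)$ and $\Lambda=3nJ$. Divide the circle $\mathbb R/\Lambda\mathbb Z$ into $n$ arcs, each consisting of $J$ open cells of length $3$ and their endpoints. A parameter $\theta$ specifies, for each arc $k$, a marked cell with left endpoint $t_k$, and a key $\z_k$ among the standard basis vectors of $\mathbb R^d$. There are $(Jd)^n$ parameters. We use three ingredients.
\begin{itemize}
\item Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly between these values elsewhere. For $i=1,2,3$, let $\varphi_i$ be the $\Lambda$-periodic extension of $\psi(t-i+1)-t/\Lambda$ from $[0,\Lambda]$. It is smooth and $|\varphi_i|\le1$. The function $\iota_i=\varphi_i'+1/\Lambda$ is nonnegative and vanishes outside $(i-1,i)$ modulo $\Lambda$. The difference $\varphi_1-\varphi_3$ takes values in $[0,1]$, is positive exactly on $(0,3)$, and equals $1$ on $[1,2]$, again modulo $\Lambda$.
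\item Let $h(\x)=\int_0^{\|\x\|}\varrho$, where $\varrho$ is smooth, $\varrho(u)=u$ on $[0,2]$, $0\le\varrho'\le1$, and $\varrho$ is constant on $[3,\infty)$. Then $h\ge0$, $\|\nabla h\|\le3$ and $\|\nabla^2h\|\le1$.
\item Let $\Psi:\mathbb R^d\to[0,1]$ be smooth, radial and radially nonincreasing, with $\Psi(\x)=1$ for $\|\x\|\le1/4$ and $\Psi(\x)=0$ for $\|\x\|\ge1/2$.
\end{itemize}
The one-dimensional profiles are fixed. Hence the derivatives of orders one to three of these functions are bounded in operator norm by absolute constants.

The variables are $t\in\mathbb R$ and $n$ blocks $(\x_k,y_k)\in\mathbb R^d\times\mathbb R$. Put $\Psi_k=\Psi(\x_k-\z_k)$ and $\Phi_k=\langle\z_k,\nabla h(\x_k)\rangle+\arctan y_k\in[-5,5]$. Define $f_\theta=\sum_{k=1}^nE_k$, where
\[
E_k=h(\x_k)-(\varphi_1-\varphi_3)\Phi_k-5(\varphi_1+\varphi_3)+11(1+\varphi_2)(1-\Psi_k)
\]
and the periodic functions are evaluated at $t-t_k$. Then
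\begin{equation}\label{dt}
\partial_tE_k=-\iota_1(5+\Phi_k)-\iota_3(5-\Phi_k)+11\iota_2(1-\Psi_k)+(11\Psi_k-1)/\Lambda .
\end{equation}
Say that a point \emph{uses key $k$} if $\|\x_k-\z_k\|<1/2$. We need four properties.

(P1) \emph{For absolute constants $C_0$ and $C_1$, the function $f_\theta$ is $C_1$-smooth, $f_\theta(\bm0)-\inf f_\theta\le52n$, and the gradient restricted to $t$ and any one block has norm at most $C_0$.} The gap bound follows from $-15\le E_k-h(\x_k)\le37$. The gradient bound follows from \eqref{dt} and the bounds on the ingredients, since $t$ lies in at most one marked cell and $n/\Lambda\le1/3$. In the Hessian, distinct blocks do not interact, and $\partial_t^2f_\theta$ and the diagonal blocks are $\mathcal{O}(1)$. The mixed derivative of $t$ and block $k$ is $\mathcal{O}(1)$ for at most one $k$, and $\mathcal{O}(1/\Lambda)$ for the others. The mixed part therefore has norm $\mathcal{O}(1+\sqrt n/\Lambda)=\mathcal{O}(1)$.

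(P2) \emph{At a point that uses at most $n/22$ keys, $\|\nabla f_\theta\|\ge1/(6J)$.} If $\iota_2(1-\Psi_k)=0$ for every $k$, then \eqref{dt} gives $\partial_tf_\theta\le-n/(2\Lambda)=-1/(6J)$. Otherwise, for some $k$, we have $\varphi_1-\varphi_3=1$ and $\|\x_k-\z_k\|>1/4$. Then
\[
\nabla_{\x_k}f_\theta=\nabla h(\x_k)-\nabla^2h(\x_k)\z_k-11(1+\varphi_2)\nabla\Psi(\x_k-\z_k).
\]
If $\|\x_k\|>2$, the last term vanishes and the norm is at least $2-1$. If $\|\x_k\|\le2$, the expression is $\x_k-\z_k$ plus a nonnegative multiple of the same vector, so its norm exceeds $1/4$.

(P3) \emph{If $t$ is outside marked cell $k$ and key $k$ is not used, then $\nabla E_k$ does not depend on $\theta$.} Its components in $t$, $\x_k$ and $y_k$ are $-1/\Lambda$, $\nabla h(\x_k)$ and $0$.

(P4) \emph{The derivative $\partial_{y_k}f_\theta=-(\varphi_1-\varphi_3)/(1+y_k^2)$ is nonzero exactly when $t$ is in marked cell $k$.}

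\emph{Step 2: the federated problem.} Let $0<L'\le L$, $a=9J\sqrt\varepsilon$ and $b=C_1a/L'$. Add one coordinate $w_0$, write $\w=(w_0,\w')$, and start at $\w^0=\bm0$. Set
\[
F(\w)=ab\,f_\theta(\w'/b),\qquad F_i(\w)=F(\w)+c_iw_0 .
\]
Here the $c_i$ are fixed numbers with $\sum_ic_i=0$ and $|c_i|\in\{\sigma_g/2,\sigma_g\}$, which exist for every $N\ge2$. We regard $F_i$ as the loss of the single data point $(\theta,c_i)$, and $F$ as the loss of the candidate dataset $\{(\theta,0)\}$. Assumptions \ref{a1}--\ref{a3} hold, and $F$ is $L'$-smooth. By (P1), the initial gap is at most $F^*$ whenever
\begin{equation}\label{budget}
nJ^2\le c_0L'F^*/\varepsilon ,
\end{equation}
for an absolute constant $0<c_0\le1$.

For $0<p\le1$, define a random map $\mathcal{M}_p$ as follows. If exactly one $y$-coordinate of its input is nonzero, say the $k$th, multiply the $t$-coordinate and block $k$ by $Z/p$, where $Z$ is Bernoulli with mean $p$. Otherwise return the input. Let $Q(\x)=\mathcal{M}_p(\x)$ when $\E\|\mathcal{M}_p(\x)-\x\|^2\le q\|\x\|^2$, and $Q(\x)=\x$ otherwise. This compressor does not depend on $\theta$ and satisfies Assumption \ref{a4}. We use two settings:
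\[
\text{(A)}\quad J=1,\quad\frac{1-p}p=\frac{q\sigma_g^2}{4C_0^2a^2};\qquad\qquad\text{(B)}\quad p=1 .
\]
A client's update has $w_0$-coordinate at least $\eta_l\sigma_g/2$ in absolute value, and the part multiplied by $Z/p$ has norm at most $\eta_lC_0a$. Hence $Q$ acts as $\mathcal{M}_p$ on every update in both settings. All sampled clients evaluate their gradients at one point, which is determined by the broadcast and which we call the query. Call a round \emph{clear} if at least one of its $S$ variables $Z$ equals $1$. This has probability at most $\bar p=\min\{1,Sp\}$.

\emph{Step 3: few keys are found.} Draw $\theta$ uniformly, and describe queries in the rescaled coordinates $\w'/b$. Say that wall $k$ is \emph{found} in the first clear round whose query has $t$ in marked cell $k$. Consider a simulated run in which the uploads are computed with $\mathcal{M}_p$, and with $\Psi_k$ replaced by $0$ for each wall not found in an earlier round.

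Until wall $k$ is found, the simulated uploads do not depend on $\z_k$. Outside marked cell $k$, this follows from the formula in (P3). Inside that cell, the round is not clear, so by (P4) the $t$-coordinate and block $k$ are erased in every upload, and no other coordinate depends on $\z_k$. A vector is within distance $1/2$ of at most one basis vector. Thus the probability that some query or the output uses the key of a wall not found earlier is at most $n(T+1)/d=1/4$. Outside this event, the real and simulated runs coincide.

In the simulated run, the expected number of walls found is at most $4T\bar p/J$. In setting (A), this holds because each clear round finds at most one wall. In setting (B), given the past, the marked cell of an arc whose wall has not been found is uniform on the cells of that arc not yet queried. A query to one of the first $J/2$ distinct cells tried in an arc therefore finds the wall with conditional probability at most $2/J$. Such queries find at most $2T/J$ walls in expectation. At most $2T/J$ arcs have more than $J/2$ cells tried, which proves the claim.

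Suppose that $T\le nJ/(400\bar p)$. By Markov's inequality, more than $n/22$ walls are found with probability at most $22/100$. With probability at least $1/2$, the real output therefore uses at most $n/22$ keys. In that case (P2) gives $\|\nabla F(\hat\w)\|^2\ge a^2/(36J^2)=9\varepsilon/4$. So $\E\|\nabla F(\hat\w)\|^2>\varepsilon$ for some $\theta$. We conclude that accuracy $\varepsilon$ on all these problems requires
\begin{equation}\label{AB}
T\gtrsim n\Big(1+\frac{q\sigma_g^2}{S\varepsilon}\Big)\ \text{ in setting (A)},\qquad T\gtrsim nJ\ \text{ in setting (B)}.
\end{equation}

\emph{Step 4: the parameters.} First take $L'=L$, and let $\Theta$ be the family of all $(Jd)^n$ candidates with the uniform prior. Under \eqref{budget} we have $n,J\le U$, so $\ln(Jd)\lesssim\ln(TU)$. Take $n=\lfloor c_1\tilde P\rfloor$ with a small enough absolute constant $c_1\le c_0$. Then $\ln|\Theta|\le P$, so every one of these problems is $(P,0,0)$-distillable. Moreover $n\ge1$ if the constant $C$ in the theorem is large enough. By \eqref{AB}, setting (A) gives $T\gtrsim\tilde P(1+q\sigma_g^2/(S\varepsilon))$. Setting (B), with $J=\lfloor\sqrt{c_0U/n}\rfloor\ge1$, gives $T\gtrsim\sqrt{\tilde PU}$.

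Next suppose that $c_0\delta F^*/\varepsilon\ge1$. Take $L'=\delta$, $n=\lfloor c_0\delta F^*/\varepsilon\rfloor$ and the trivial family. These problems are $(1,\delta,0)$-distillable, and setting (A) gives $T\gtrsim(\delta F^*/\varepsilon)(1+q\sigma_g^2/(S\varepsilon))$. If $c_0\delta F^*/\varepsilon<1$, this bound already follows from the first one. Averaging the three bounds proves \eqref{lower}.\hfill$\Box$

\end{document}
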